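# The spectrum of hidden state inference errors for unstable linear Langevin dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the inference of $N$ hidden variables with unstable linear dynamics from $\alpha N$ observed trajectories, when the estimate may use data up to a delay $\theta/\alpha$ after the time of interest. We determine the whole spectrum of the stationary posterior covariance on the exponential scale, in the limit $N\to\infty$ followed by $\alpha\to0$. The hidden coupling matrices may be non-normal. We assume that they are bounded and have a limiting eigenvalue distribution $\mu$, whose logarithmic potential is continuous and agrees with the one given by the limiting singular values. For Gaussian hidden-to-observed couplings, the fraction of directions with error at most $e^{2s/\alpha}$, $s>0$, is the largest mass of a measure $\nu\le\mu$ whose Green potential in the right half-plane stays below $s+\theta\,\mathrm{Re}\,z$. No bounded couplings with finite error do better, at any $s$ or $\theta$. For unstable Gaussian hidden couplings with degree of symmetry $-1<\eta<1$, we find an explicit critical delay of order $1/\alpha$, at which the error drops from exponential to at most polynomial in $1/\alpha$, and a master curve for the spectrum near the stability threshold. For $\eta=1$ the critical delay is of order $\alpha^{-1}\log(1/\alpha)$.

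*Keywords: Inference, Kalman Filter, Random Matrices, Potential Theory, Critical Scaling*

## 1. Introduction

When only a few nodes of a large stochastic network can be monitored, one wants to know how much of the remaining state can be reconstructed, and how many nodes must be observed, for how long, to reach a given precision. For linear dynamics with Gaussian noise the answer is contained in the eigenvalues of the posterior covariance.

Bravi and Sollich [1], and Bravi, Opper and Sollich [2], studied this problem for random couplings, with $N$ hidden and $\alpha N$ observed nodes. They conditioned on the entire past and future of the observations and computed the average error for $N\to\infty$. In [1] the error is found to obey scaling laws near the point where $\alpha=0$ and the hidden dynamics loses stability. It is also remarked there that the error stays finite beyond this point for any $\alpha>0$, but the unstable region is left aside.

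That region matters for control. Feedback can hold a network near an unstable fixed point, and as a known function of the observations it leaves the posterior covariance unchanged. The estimate is then needed in real time or after a limited delay. Different frequencies no longer decouple, so the algebraic equation of [1, 2] does not apply.

In this paper we find the limiting distribution of the logarithms of all the errors for $N\to\infty$ and then $\alpha\to0$, under a regularity assumption on the hidden couplings. It is given by a linear optimization problem that involves only the limiting eigenvalue distribution. Random hidden-to-observed couplings turn out to be optimal on this scale, among bounded couplings with finite error, at every level of precision and every delay. This answers, for the unstable region, the question of experimental design raised in [1].

Section 2 gives the model, states the general theorems and compares them with earlier work. Section 3 applies them to the ensemble of [1]. Appendix A sets up the problem in the Laplace domain. Appendices B and C prove the lower and upper bounds on the errors, and Appendix D contains the scaling analysis.

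## 2. Hidden state inference with a delay

### 2.1. Set up

The hidden variables $X(t)\in\mathbb R^N$ and the observed variables $Y(t)\in\mathbb R^M$ obey
$$\partial_tX=AX+\xi^{\rm b},\qquad \partial_tY=KX+\xi^{\rm s},\qquad X(0)=0, \tag{2.1}$$
with real matrices $A,K$ and independent standard white noises. The model of [1] has $A=-\lambda+J$, together with drift terms that are linear in the observed variables. The effect of those terms is known to the observer and can be subtracted. A rescaling sets the noise amplitudes to one.

We call $K$ *Gaussian* if its entries are independent centred Gaussian variables of variance $k^2/N$, independent of $A$, with $k>0$ fixed.

The stationary posterior covariance at delay $\ell\ge0$ is
$$P_\ell=\lim_{t\to\infty}\mathrm{Cov}\big(X(t-\ell)\,\big|\,Y(t'),\ t'\le t\big). \tag{2.2}$$
It is finite exactly when $(A,K)$ is *detectable*, meaning that $K$ annihilates no eigenvector of $A$ whose eigenvalue has non-negative real part (Appendix A). The case $\ell=0$ is the Kalman filter, and $\ell\to\infty$ is the setting of [1, 2].

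The inference error is $N^{-1}\mathrm{tr}P_\ell$. We write $\mathcal N_\ell(\Lambda)$ for the fraction of eigenvalues of $P_\ell$ that are at most $\Lambda$.

### 2.2. Thermodynamic limit

We call a sequence $A=A_N$ *regular* if the following conditions hold.

- **(R1)** $\|A\|\le R$ for a constant $R\ge1$.
- **(R2)** The eigenvalue distribution converges weakly to a measure $\mu$, and $h(z)=\int\log|z-z'|\,d\mu(z')$ is finite and continuous on $\mathbb C$.
- **(R3)** For every $z$, the singular values of $z-A$ have a limiting distribution. Its increasing quantile function $\sigma_z$ satisfies $\int_0^1\log\sigma_z(u)\,du=h(z)$.

For normal matrices (R3) follows from (R2). No bound on the conditioning of the eigenvectors is assumed.

Let $\mathbb C_+=\{\mathrm{Re}\,z>0\}$. A positive measure $\nu$ on $\mathbb C$, of total mass $|\nu|$, has the Green potential
$$U_\nu(z)=\int_{\mathbb C_+}\log\left|\frac{z+\overline{z'}}{z-z'}\right|d\nu(z'),\qquad z\in\mathbb C_+ .$$
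For $s,\theta\ge0$ define
$$n(s,\theta)=\max\big\{|\nu|:\ 0\le\nu\le\mu,\ \ U_\nu(z)\le s+\theta\,\mathrm{Re}\,z\ \text{ on }\mathbb C_+\big\}, \tag{2.3}$$
$$\Phi(\theta)=\sup_{z\in\mathbb C_+}\big[U_\mu(z)-\theta\,\mathrm{Re}\,z\big]. \tag{2.4}$$
The constraints in (2.3) are linear and closed under weak limits. Hence the maximum is attained, and $n$ is concave, and continuous in $s\ge0$. One has $n(0,0)=1-\mu(\mathbb C_+)$, and $n(s,\theta)=1$ exactly when $s\ge\Phi(\theta)$.

**Theorem 1 (spectrum of errors).** *Let $A$ be regular, $\theta\ge0$ and $\ell=\theta/\alpha$.*

*(a) Let $K$ be Gaussian, $M/N\to\alpha$ and $s>0$. Almost surely,*
$$\limsup_{N\to\infty}\big|\mathcal N_\ell(e^{2s/\alpha})-n(s,\theta)\big|\le o(1),$$
*where the right-hand side is deterministic and tends to zero with $\alpha$.*

*(b) Let $K$ be any sequence of bounded norm, possibly depending on $A$, for which $P_\ell$ is finite. If $\alpha=M/N\to0$ at any rate, then for every $s\ge0$*
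$$\limsup_{N\to\infty}\mathcal N_\ell(e^{2s/\alpha})\le n(s,\theta).$$
*The same bound holds when $N\to\infty$ is taken before $\alpha\to0$.*

The next theorem describes the two ends of the spectrum. In particular it excludes outliers, which could otherwise dominate the inference error.

**Theorem 2 (edges of the spectrum).** *Let $A$ be regular, $K$ Gaussian, $M/N\to\alpha\in(0,\frac12)$ and $\ell=\theta/\alpha$. There is a function $\mathcal E(\alpha)=o(1/\alpha)$, independent of $\theta\ge0$, such that almost surely, for all large $N$,*
$$\frac{2\Phi(\theta)}{\alpha}-\mathcal E\ \le\ \log\Big(1+\frac{\mathrm{tr}P_\ell}{N}\Big)\ \le\ \log\big(1+\|P_\ell\|\big)\ \le\ \frac{2\Phi(\theta)}{\alpha}+\mathcal E, \tag{2.5}$$
*and $\liminf_N\mathcal N_\ell(e^{\mathcal E})\ge n(0,\theta)$. The first inequality in (2.5) holds for every $K$ of bounded norm, with $\mathcal E$ depending on the bound. If $\sigma_z(u)\ge u/C$ for all $z$ and $u$, one can take $\mathcal E=O(\log(1/\alpha))$.*

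Thus $n(0,\theta)$ is the fraction of the hidden state that can be recovered with subexponential error. It reaches one when $\theta$ reaches
$$\theta_c=\sup_{z\in\mathbb C_+}\frac{U_\mu(z)}{\mathrm{Re}\,z}\in[0,\infty]. \tag{2.6}$$

The proof explains the form of (2.3). For any $K$, the directions with large error span a subspace that is almost invariant under $A$. This splits $\mu$ into a lost part and a recovered part $\nu$, and a determinant inequality forces $\nu$ to obey the constraint. Conversely, any admissible $\nu$ provides a set of estimators whose volume is controlled by $U_\nu$. Gaussian couplings are unlikely to single out the thin directions of that set, so the volume alone determines the error.

### 2.3. Comparison with known results

The closest earlier work concerns the dual problem of control energy. Suppose that $A_0=-A^T$ is stable, with resolvent bounded on the imaginary axis uniformly in $N$. Let $W=\int_0^\infty e^{tA_0}K^TKe^{tA_0^T}dt$ be the controllability Gramian. In formula (A.1) below with $\ell=0$, a filter $b$ is admissible exactly when $v=\int_0^\infty b(t)Ke^{-tA}dt$, and then $\|a\|\le C(|v|+\|b\|)$. Hence
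$$W^{-1}\le P_0\le C(1+W^{-1}).$$
For regular $A$ and Gaussian inputs, Theorem 1 therefore identifies $n(s,0)$, $s>0$, as the limiting fraction of control energies below $e^{2s/\alpha}$.

Yan et al. [3] studied this spectrum by heuristic and numerical methods. They proposed a uniform distribution of log-energies for one input, and a largest energy exponential in $N/M$. The rigorous bounds of [4, 5, 6] are one-sided, and for non-normal matrices they involve the eigenvector condition number or an enlargement of the spectrum. Constrained problems of potential theory go back to Rakhmanov [7], and Beckermann and Gryson [8] used them for scalar rational approximation on discrete spectra. Spectra for stable networks with every node driven are treated in [9, 10]. We are not aware of an earlier limit law for the whole spectrum with many inputs at small $M/N$, of its optimality, or of the delay threshold (2.6).

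Several ingredients of the proofs are borrowed. Poisson–Jensen bounds on feedback performance appear in [11]. The action of a Blaschke factor on a Gramian underlies [6]. The splitting of a spectral measure along an invariant subspace is due to Brown [12]. Differentiating a non-analytic left inverse is a device from the corona problem; see [13].

## 3. The unstable region

We now take $A=-\lambda+J$ with $\lambda>0$ and $J$ from the ensemble of [1]. Its entries are centred Gaussian variables, independent except for transposed pairs, with $\langle J_{ab}^2\rangle=j^2/N$ and $\langle J_{ab}J_{ba}\rangle=\eta j^2/N$ for $a\ne b$. We give the diagonal variance $(1+\eta)j^2/N$, and realize the matrices $\sqrt N J$ as corners of one infinite array.

The dynamics is unstable for $\gamma=j/\lambda>\gamma_c=1/(1+\eta)$. For $-1<\eta<1$ the measure $\mu$ is uniform on the ellipse with centre $-\lambda$ and semi-axes $j(1\pm\eta)$. For $\eta=1$ it is a shifted semicircle law. In both cases $A$ is almost surely regular and $\mathcal E=O(\log(1/\alpha))$ (Appendix D.1). So (2.5) holds up to powers of $\alpha$.

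### 3.1. Critical delay

**Corollary 3.** *Let $\gamma>\gamma_c$ and $K$ be Gaussian. Take $N\to\infty$ and then $\alpha\to0$.*

*(a) For $-1<\eta<1$,*
$$\theta_c=2\int_{\mathbb C_+}\mathrm{Re}\,\frac1z\ d\mu(z)<\infty. \tag{3.1}$$
*At delay $\theta/\alpha$ with fixed $\theta<\theta_c$, the inference error is exponential in $1/\alpha$, and so is the error in a positive fraction of directions. For $\theta\ge\theta_c$ every error is at most $\alpha^{-C}$.*

*(b) For $\eta=1$ one has $\theta_c=\infty$. Put $\rho_0=\sqrt{4j^2-\lambda^2}/(2\pi j^2)$ and $\ell=2\chi\rho_0\,\alpha^{-1}\log(1/\alpha)$. For fixed $0\le\chi<1$ the logarithm of the inference error is of order $\alpha^{\chi-1}$. For $\chi\ge1$ every error is at most $\alpha^{-C}$.*

Symmetric couplings thus cost an extra logarithm in the delay. For $\eta=0$, integration of (3.1) in polar coordinates gives
$$\theta_c=\frac{2}{\pi j^2}\Big[\sqrt{j^2-\lambda^2}+\frac{j^2}{\lambda}\arcsin\frac\lambda j-\frac{\pi\lambda}{2}\Big].$$

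### 3.2. Critical scaling and master curve

Let $\delta\gamma=\gamma-\gamma_c>0$, and let $d=j(1+\eta)-\lambda$ be the largest growth rate. For $-1<\eta<1$ define
$$s_0=\frac{d^2}{j^2(1-\eta^2)},\qquad \theta_0=\frac{2d}{j^2(1-\eta^2)} .$$

**Proposition 4.** *Fix $j$, $-1<\eta<1$, $\bar s>0$ and $\bar\theta\ge0$. As $\delta\gamma\downarrow0$,*
$$\frac{1-n(\bar s s_0,\bar\theta\theta_0)}{\mu(\mathbb C_+)}\to\big(1-\sqrt{\bar s}-\bar\theta\big)_+^{3/2},\qquad \frac{\Phi(\bar\theta\theta_0)}{s_0}\to(1-\bar\theta)_+^2 . \tag{3.2}$$

The first limit counts the directions whose error exceeds a given level, relative to the number of unstable modes. Since $d\simeq j(1+\eta)^2\delta\gamma$, the largest exponent at zero delay is
$$\frac{2\Phi(0)}{\alpha}\simeq\frac1{2\bar\alpha},\qquad \bar\alpha=\frac{\alpha(1-\eta)}{4\,\delta\gamma^2(1+\eta)^3}.$$
This is exactly the scaling variable found in [1] on the stable side, including its dependence on $\eta$.

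For $\eta=1$ the variable of [1] is $\bar\alpha=\alpha/(16\,\delta\gamma^{3/2})$, and Appendix D.3 gives
$$\frac{2\Phi(0)}\alpha\simeq\frac1{\pi\bar\alpha}\max_{\xi>0}\int_0^1\sqrt{1-t}\,\log\Big|\frac{\xi+t}{\xi-t}\Big|\,dt. \tag{3.3}$$

## 4. Conclusion

For regular hidden couplings, and in the limit $N\to\infty$ followed by $\alpha\to0$, the single problem (2.3) describes the exchange between precision, delay and the number of hidden directions that can be recovered. On the exponential scale the answer does not depend on the eigenvectors, the noise amplitudes or the strength of the observations. It cannot be improved by designing bounded observation couplings.

For the unstable Gaussian ensemble with $|\eta|<1$, an error polynomial in $1/\alpha$ requires the number of observed nodes times the delay to be at least $(\theta_c-o(1))N$, and $\theta_cN$ suffices.

We have not determined the powers of $\alpha$ hidden in $\mathcal E$, which govern the crossover at $\bar\alpha$ of order one. Nor have we proved that Gaussian couplings attain the bound of Theorem 1(b) when $M$ is bounded or grows slowly.

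## Appendix A. Estimators in the Laplace domain

The vectors $v,w,g$ are complex rows, and $z=x+iy$. Singular values $\sigma_i$ are listed in increasing order. Constants $C$ depend only on $R$, $k$, $\mu$ and a bound on $\|K\|$. We put $R_1=R+1$.

The Hardy space $H^2$ consists of the Laplace transforms of row-valued functions in $L^2(0,\infty)$, with $\|g\|^2=\int|g(i\omega)|^2d\omega/2\pi$. For $z\in\mathbb C_+$,
$$\|(\zeta+\bar z)^{-1}\|^2=\frac1{2x},\qquad |g(z)|^2\le\frac{\|g\|^2}{2x}.$$
We write $\mathcal H[f](z)=\int f(i\omega)\,x\,d\omega/(\pi|i\omega-z|^2)$ for the Poisson integral.

### A.1. Variational formula

The posterior mean is linear in the data. Consider the estimate $\int_0^tb(t-t')\,dY(t')$ of $vX(t-\ell)$. Inserting the solution of (2.1) shows that its mean square error is $\int_0^t(|a|^2+|b|^2)$, where
$$a(t')=\mathbb 1_{t'\ge\ell}\,ve^{(t'-\ell)A}-\int_0^{t'}b(t'')Ke^{(t'-t'')A}dt''.$$
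The minimum over $b$ increases with $t$. By weak compactness it converges to the minimum for an infinite horizon. Taking Laplace transforms, with $g=(a,b)$, we obtain
$$q(v):=vP_\ell v^*=\min\{\|g\|^2:\ g\in H^2,\ gF=e^{-\ell\zeta}v\},\qquad F(\zeta)=\begin{pmatrix}\zeta-A\\K\end{pmatrix}. \tag{A.1}$$

If $A\xi=z\xi$ and $K\xi=0$ with $x\ge0$, the constraint gives $a\xi=e^{-\ell\zeta}v\xi/(\zeta-z)$. This is not in $H^2$ unless $v\xi=0$. So finiteness of $P_\ell$ implies detectability.

Let $\mathcal K(z)$ be the space of rows $w=(v,v')\in\mathbb C^{N+M}$ with $wF(z)=0$. Such rows satisfy
$$wF(\zeta)=(\zeta-z)v,\qquad \bar wF(\zeta)=(\zeta-\bar z)\bar v. \tag{A.2}$$

### A.2. The homogeneous equation

**Lemma 5.** *Let $(A,K)$ be detectable. There is a rational $M\times(N+M)$ matrix $\Theta$, analytic and of norm at most one on $\overline{\mathbb C}_+$, with the following properties for $z\in\mathbb C_+$.*

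*(i) $\Theta\Theta^*=I$ on the imaginary axis, and the rows of $\Theta(z)$ form a basis of $\mathcal K(z)$. The solutions $f\in H^2$ of $fF=0$ are the functions $\varphi\Theta$ with $\varphi\in H^2$.*

*(ii) $\det\Theta\Theta^*(z)=e^{-G(z)}$, where $G=\mathcal H[\log\det F^*F]-\log\det F^*F$.*

*(iii) Split the rows of $K$ into $K_1,K_2$. Let $F_1$ be $F$ with $K_2$ removed, and $\Theta_2$ the columns of $\Theta$ corresponding to $K_2$. Then*
$$\log\det\Theta_2^*\Theta_2(z)\ge\log\det F_1^*F_1(z)-\mathcal H[\log\det F^*F](z).$$

*(iv) $P_\ell$ is finite and $\mathrm{tr}\,KP_\ell K^T\le CN$.*

*Proof.* We use the normalized coprime factorization [14, ch. 13]. Detectability gives a solution $S\ge0$ of $AS+SA^T+I=SK^TKS$ for which $A_c=A-SK^TK$ is stable. Put
$$\Psi=(\zeta-A_c)^{-1}[I,\ SK^T],\qquad \Theta=[0,\ I]-K\Psi .$$
The Riccati equation reads $A_cS+SA_c^T+I+SK^TKS=0$. It gives $\Theta\Theta^*=I$ on the axis, hence $\|\Theta\|\le1$ in $\mathbb C_+$, and also $\|v\Psi\|^2=vSv^*$. Direct multiplication gives
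$$\begin{pmatrix}\Psi\\ \Theta\end{pmatrix}^{-1}=\begin{pmatrix}\zeta-A&-SK^T\\K&I\end{pmatrix}.$$
The first block column on the right is $F$ and the second is constant. This proves (i).

The determinant of the right-hand side is $D(\zeta)=\det(\zeta-A_c)$. By Jacobi's identity, each maximal minor of $\Theta$ equals, up to sign, the complementary minor of $F$ divided by $D$. Cauchy–Binet then gives $\det\Theta\Theta^*=\det F^*F/|D|^2$. Since $D$ has no zeros in $\overline{\mathbb C}_+$, we have $\log|D|^2=\mathcal H[\log\det F^*F]$, and (ii) follows.

For (iii), apply a unitary transformation to the rows of $F_1(z)$ that makes all but the first $N$ vanish. Apply its inverse to the corresponding columns of $\Theta(z)$. By Jacobi's identity, the last $M$ columns then have squared determinant $\det F_1^*F_1/|D|^2$ in modulus. They consist of $\Theta_2$ and of columns of norm at most one, so the Hadamard–Fischer inequality gives (iii).

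Finally, $g=e^{-\ell\zeta}v\Psi$ is admissible in (A.1), so $P_\ell\le S$. The polynomials $D(\zeta)D(-\zeta)$ and $\det F(-\zeta)^TF(\zeta)$ agree on the axis, and the latter has no zeros with $|\zeta|>R+\|K\|$. Hence the eigenvalues of $A_c$ are bounded, and $\mathrm{tr}\,KSK^T=\mathrm{tr}A-\mathrm{tr}A_c\le CN$. ∎

### A.3. Limits of determinants

Write $h_\nu$ for the logarithmic potential of $\nu$. One has
$$\mathcal H[\log|\cdot-z'|](z)=\log\max\big(|z-z'|,\,|z+\overline{z'}|\big),\qquad U_\nu=\mathcal H[h_\nu]-h_\nu . \tag{A.3}$$
In particular $\mathcal H[h_\nu](z)$ is weakly continuous in $\nu$, for measures on a fixed disc.

Define
$$\varepsilon(u)=\sup_z\int_0^u\log^+\frac1{\sigma_z(t)}\,dt .$$
The ratio $\varepsilon(u)/u$ is non-increasing. Moreover $\varepsilon(u)\to0$ as $u\to0$. Indeed, only $|z|\le R_1$ contributes, and $\sigma_z(t)$ is positive and 1-Lipschitz in $z$. On this disc the continuous functions $\int_u^1\log[\sigma_z(t)/(2R+1)]\,dt$ decrease to the continuous function $h-\log(2R+1)$. By Dini's theorem the convergence is uniform.

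Interlacing gives $\sigma_i(F(z))\le\sigma_{i+M}(z-A)$. So whenever $\limsup M/N\le\alpha<1$,
$$\limsup_N\frac1{2N}\log\det F^*F(z)\le h(z)+\varepsilon(\alpha)+\alpha\log(C+|z|). \tag{A.4}$$
On the axis we have $\det F^*F\ge|\det(\zeta-A)|^2$. Together with (A.3) and (A.4), this gives
$$\liminf_N\frac{G(z)}{2N}\ge U_\mu(z)-\varepsilon(\alpha)-\alpha\log(C+|z|). \tag{A.5}$$

## Appendix B. Lower bounds on the errors: arbitrary couplings

Throughout this appendix $P=P_\ell$ is finite and $z\in\mathbb C_+$. Constants $C_z$ may also depend on $z$.

### B.1. The errors along $\mathcal K(z)$

Let $w=(v,v')=\varphi_0\Theta(z)$, and let $g$ be optimal for $v$ in (A.1). By (A.2), the function
$$f=\frac{e^{-\ell\zeta}w-(\zeta-z)g}{\zeta+\bar z}$$
solves $fF=0$. Thus $f=\varphi\Theta$ with $\varphi(z)=e^{-\ell z}\varphi_0/2x$. It follows that
$$\frac{e^{-2\ell x}|\varphi_0|^2}{2x}\le\|\varphi\|^2=\|f\|^2\le\frac{|w|^2}{x}+2q(v).$$
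Let the rows of $[V,V']$ be an orthonormal basis of $\mathcal K(z)$. Taking determinants of these quadratic forms in $w$, and using Lemma 5(ii), we get
$$\det(2+4x\,VPV^*)\ge e^{G(z)-2\ell xM}. \tag{B.1}$$

By the inequality of arithmetic and geometric means, $2+4x\,\mathrm{tr}P/M\ge e^{G(z)/M-2\ell x}$. The maximum principle lets us restrict (2.4) to $|z|\le R_1$. So (A.5) proves the first inequality in (2.5) for any $\mathcal E\ge C[\varepsilon(\alpha)/\alpha+\log(1/\alpha)]$. If $P$ is not finite, that inequality is trivial.

### B.2. A determinant inequality

If $g$ is admissible for $v(A+\bar z)$ in (A.1), then
$$\frac{\zeta-z}{\zeta+\bar z}\,g-\frac{2x\,e^{-\ell\zeta}}{\zeta+\bar z}\,(v,0)$$
is admissible for $v(A-z)$. This follows from $(\zeta-z)(A+\bar z)-2x(\zeta-A)=(\zeta+\bar z)(A-z)$. Hence
$$q(v(A-z))^{1/2}\le q(v(A+\bar z))^{1/2}+\sqrt{2x}\,|v|. \tag{B.2}$$
Put $Q_-=(A-z)P(A-z)^*$ and $Q_+=(A+\bar z)P(A+\bar z)^*$. Squaring (B.2) gives, for $\Lambda\ge1$,
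$$Q_-+\Lambda\le(1+C_z\Lambda^{-1/2})(Q_++\Lambda). \tag{B.3}$$

If $S_+\ge S_->0$ are Hermitian forms, restricting both to a subspace cannot increase $\det S_+/\det S_-$. The reason is that the generalized eigenvalues interlace and are all at least one. Apply this to the forms $(Q_\pm+\Lambda)\oplus\Lambda I_M$, with the factor in (B.3), and to the subspace $\mathcal K(z)$. We obtain
$$\frac{\det(Q_++\Lambda)}{\det(Q_-+\Lambda)}\ge e^{-C_zN\Lambda^{-1/2}}\,\frac{\det(\Lambda+VQ_+V^*)}{\det(\Lambda+VQ_-V^*)} .$$

Since $V(A-z)=V'K$, Lemma 5(iv) bounds the last denominator by $(\Lambda+CN/M)^M$. Since $2xV=V(A+\bar z)-V(A-z)$, inequality (B.3) gives $2+4xVPV^*\le C_z(\Lambda+VQ_+V^*)$. With (B.1) we conclude that, for $M\le N$,
$$\log\frac{\det(Q_++\Lambda)}{\det(Q_-+\Lambda)}\ge G(z)-2\ell xM-M\log\Lambda-C_z\Big(\frac N{\sqrt\Lambda}+M\log\frac{2N}M\Big). \tag{B.4}$$

### B.3. The large errors span an almost invariant subspace

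For the rest of this appendix, take a sequence with $N\to\infty$, $\alpha\to0$, $M/(\alpha N)\to1$ and $\ell=\theta/\alpha$. Treating such sequences also proves the iterated limit in Theorem 1(b), by a diagonal choice.

Consider the disjoint intervals $(\alpha\Lambda_i,\Lambda_i/\alpha]$, where $\Lambda_i=e^{2s/\alpha}\alpha^{1-2i}$ and $1\le i\le\lceil\alpha^{-1/2}\rceil$. One of them contains at most $\alpha^{1/2}N$ eigenvalues of $P$. Call the corresponding value $\Lambda$. Then
$$\alpha\Lambda\ge e^{2s/\alpha},\qquad \Lambda\to\infty,\qquad \alpha\log\Lambda\to2s .$$
Split $\mathbb R^N$ into block 1, where the eigenvalues of $P$ exceed $\alpha\Lambda$, and its orthogonal complement, block 2. Write $P=P_1\oplus P_2$, with dimensions $N_1,N_2$. It suffices to prove $\limsup N_2/N\le n(s,\theta)$.

Put $T=(A+R_1)^{-1}$. Apply (B.2) with $z=R_1$ and with $vT$ in place of $v$. As $T(A-R_1)=1-2R_1T$, we get $TPT^T\le C(P+1)$, and therefore $T_{21}P_1T_{21}^T\le C\alpha\Lambda$. So $T_{21}$ has norm at most $C\alpha$ on the eigenvectors with eigenvalue above $\Lambda/\alpha$. These span all but $\alpha^{1/2}N$ dimensions of block 1. Hence $\|T_{21}\|_{\rm HS}^2=o(N)$.

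Next, $T+T^T\ge2T^TT\ge1/C$, which gives $\|T_{11}^{-1}\|\le C$. The identity $A_{21}T_{11}+(A_{22}+R_1)T_{21}=0$ now yields
$$\|A_{21}\|_{\rm HS}^2=o(N). \tag{B.5}$$

### B.4. Splitting of $\mu$

Pass to a subsequence along which $N_2/N$ tends to its upper limit. We may assume that the singular value counting measures of $z-A_{11}$ and $z-A_{22}$, divided by $N$, converge for every $z$. This is possible because singular values are 1-Lipschitz in $z$. Let $h_1(z),h_2(z)$ be the integrals of the logarithm against the limits. We claim that
$$h_1+h_2=h. \tag{B.6}$$
This is a form of Brown's theorem [12], and we give a direct proof.

Let $B$ be $z-A$ with its lower left block deleted, and let $B_1,B_2$ be its diagonal blocks. By (B.5), $B$ has the same limiting singular values as $z-A$. Raising the singular values of $B_1,B_2$ that lie below $t$ up to $t$ changes $B$ by at most $t$ in norm. Taking determinants and limits gives $h_1+h_2\le\int_0^1\log(\sigma_z+t)\,du$. Letting $t\to0$ gives $h_1+h_2\le h$.

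In the other direction, the Schur complement formula gives
$$\det(B^*B+t)=\det(B_1^*B_1+t)\,\det(B_2^*B_2+t+E_t),\qquad E_t=t\,B_{12}^*(B_1B_1^*+t)^{-1}B_{12}.$$
Since $\sigma_i(B_1)\ge\sigma_i(B)$,
$$\limsup_N N^{-1}\mathrm{tr}E_t\le C\int_0^1\frac{t}{\sigma_z(u)^2+t}\,du,$$
and the right-hand side tends to zero with $t$. For $t\le t'$ we have
$$\log\det(B_2^*B_2+t+E_t)\le\log\det(B_2^*B_2+t')+\mathrm{tr}E_t/t'.$$
Letting $N\to\infty$, then $t\to0$, then $t'\to0$ gives $h\le h_1+h_2$. This proves (B.6).

The functions $(2N)^{-1}\log\det(B_i^*B_i+t)$ are subharmonic in $z$, by Cauchy–Binet. They converge locally uniformly as $N\to\infty$, and the limits decrease to $h_i$ as $t\downarrow0$. So $h_i$ is subharmonic. At infinity it equals $(\lim N_i/N)\log|z|+o(1)$. Hence $h_i$ is the logarithmic potential of a positive measure $\mu_i$, with
$$\mu_1+\mu_2=\mu,\qquad|\mu_2|=\lim N_2/N .$$

### B.5. Proof of Theorem 1(b)

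It remains to show that $\mu_2$ is admissible in (2.3). By (R2), $N^{-1}\log|\det(z-A)|\to h(z)$ in $L^1_{\rm loc}$. Along a further subsequence this convergence holds almost everywhere. Fix such a point $z\in\mathbb C_+$. By (R3), the logarithm is then uniformly integrable for the singular value distributions of $z-A$.

Let $B_-$ and $B_+$ be the first block columns of $A-z$ and $A+\bar z$. Since $\|P_2\|\le\alpha\Lambda$,
$$\log\det(Q_\pm+\Lambda)=\log\big(\Lambda^{N_2}\det P_1\big)+\log\det\big(B_\pm^*B_\pm+\Lambda P_1^{-1}\big)+o(N).$$
We bound the second term for each sign.

The matrix $\Lambda P_1^{-1}$ has at most $\alpha^{1/2}N$ eigenvalues above $\alpha$, and none above $1/\alpha$. Together with (B.5), this shows that
$$\log\det\big(1+(A_{21}^TA_{21}+\Lambda P_1^{-1})/t\big)=o(N)$$
for every fixed $t>0$. Adding $t$ inside the determinant and then letting $t\to0$, we find
$$\limsup\frac1{2N}\log\det(B_+^*B_++\Lambda P_1^{-1})\le h_1(-\bar z).$$

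For $B_-$ we drop the positive term $\Lambda P_1^{-1}$. By (B.5), $B_-$ has the same limiting singular values as $z-A_{11}$. Also $\sigma_i(B_-)\ge\sigma_i(z-A)$, so uniform integrability is inherited. Therefore
$$\liminf\frac1{2N}\log\det(B_-^*B_-+\Lambda P_1^{-1})\ge h_1(z).$$

Insert these bounds and (A.5) into (B.4). The result is
$$U_{\mu_1}(z)\ \ge\ h_1(-\bar z)-h_1(z)\ \ge\ U_\mu(z)-\theta x-s .$$
Here the first inequality holds because mass outside $\mathbb C_+$ contributes a non-positive amount to the middle expression. So $U_{\mu_2}\le s+\theta x$ almost everywhere, and hence everywhere by lower semicontinuity. Thus $|\mu_2|\le n(s,\theta)$. ∎

## Appendix C. Upper bounds on the errors: Gaussian couplings

**Proposition 6.** *Let $A$ be regular, $K$ Gaussian, $M/N\to\alpha\in(0,1)$ and $\ell=\theta/\alpha$. Let $0\le\nu\le\mu$ satisfy $U_\nu\le s+\theta x$, with $s,\theta\ge0$. For $0<u\le\alpha/20$ put*
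$$\mathcal E=C\Big[\frac u{\alpha^2}+\frac{\varepsilon(u)}u+\log\frac1u\Big]. \tag{C.1}$$
*Almost surely $P_\ell$ is finite for large $N$, and $\liminf_N\mathcal N_\ell(e^{2s/\alpha+\mathcal E})\ge|\nu|$. If $\nu=\mu$, then $\|P_\ell\|\le e^{2s/\alpha+\mathcal E}$ for all large $N$.*

The proof occupies C.1–C.5. We use throughout that $\|K\|\le C$ for large $N$, almost surely.

### C.1. Choosing the directions to give up

We may assume $|\nu|>0$. Averaging $\nu$ with its mirror image, we may assume that it is invariant under conjugation. We may also assume $\nu=\mu$ outside $\mathbb C_+$, since that part does not affect $U_\nu$.

Choose a conjugation-invariant collection of eigenvalues of $A$ in $\mathbb C_+$ whose counting measure, divided by $N$, tends to $\mu-\nu$. To see that one exists, approximate $d(\mu-\nu)/d\mu$ in $L^1(\mu)$ by symmetric continuous functions with values in $[0,1]$ and support in $\mathbb C_+$. Select real eigenvalues and conjugate pairs independently with these probabilities, and take a diagonal sequence. If $\nu=\mu$, select nothing.

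The ordered real Schur form gives an orthonormal basis, independent of $K$, in which
$$A=\begin{pmatrix}A'&A_{12}\\0&A''\end{pmatrix},\qquad K=[K',K''],$$
and $A''$ has the selected eigenvalues. Let $\mathcal C$ be the space of rows supported on the second block. It is invariant under right multiplication by $A$. Define
$$v\tilde Pv^*=\min\{\|g\|^2:\ g\in H^2,\ gF=e^{-\ell\zeta}v+c\ \text{ for some constant }c\in\mathcal C\}. \tag{C.2}$$
The minimizer, and with it $c$, depends linearly on $v$. On the subspace where $c=0$ we have $q(v)\le v\tilde Pv^*$. So $P_\ell$ has at least $N-\dim\mathcal C=(|\nu|+o(1))N$ eigenvalues not exceeding $\|\tilde P\|$. If $\nu=\mu$, then $\tilde P=P_\ell$. It therefore suffices to bound $\|\tilde P\|$.

### C.2. A uniform lower bound on singular values

Put $r=\lceil uN\rceil$ and $m=8r$. Let $K_1$ consist of the first $m$ rows of $K$, and $K_2$ of the remaining $M_2$ rows. For large $N$ we have $M_2\ge m$. Let $F_1$ be as in Lemma 5(iii). We claim that almost surely, for large $N$,
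$$\inf_{z\in\mathbb C}\sigma_1(F_1(z))\ge\delta:=u\delta_0/C,\qquad\text{where }\ \delta_0=\tfrac12e^{-2\varepsilon(u)/u}. \tag{C.3}$$
In particular $(A,K)$ is then detectable, so $P_\ell$ and $\tilde P$ are finite.

Only $|z|\le R_1$ needs proof. By the definition of $\varepsilon$, we have $\sigma_z(u/2)\ge2\delta_0$. The Lipschitz property then gives $\sigma_{r+1}(z-A)\ge\delta_0$ for all $z$, once $N$ is large.

Fix $z$, and let $\mathcal V$ be the span of the $r$ lowest right singular vectors of $z-A$. A complex unit vector $\xi$ has a real or imaginary part of norm at least $1/\sqrt2$, so
$$\mathbb P(|K_1\xi|\le t)\le(Ct^2/u)^{4r}.$$
The unit sphere of $\mathcal V$ has a net of mesh $t/C$ with at most $(C/t)^{2r}$ points. Take $t$ to be a small constant times $u$. On the event $\|K\|\le C$, and outside an event of probability $2^{-r}$, we then have $|K_1\xi|\ge t|\xi|/2$ on $\mathcal V$.

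Now write a unit vector as $\xi=\xi_1+\xi_2$ with $\xi_1\in\mathcal V$ and $\xi_2\perp\mathcal V$. Then
$$|F_1(z)\xi|\ge\max\big(\delta_0|\xi_2|,\ t|\xi_1|/2-C|\xi_2|\big)\ge t\delta_0/C .$$
A net in $z$ of size independent of $N$, followed by the Borel–Cantelli lemma, proves (C.3).

### C.3. Reduction to finitely many test vectors

Let $\phi$ be a smooth cutoff, equal to one for $|z|\le R+1$ and to zero for $|z|\ge R+2$. The matrix
$$L(z)=\phi\,(F_1^*F_1)^{-1}F_1^*+(1-\phi)\,[(z-A)^{-1},\ 0]$$
satisfies $LF_1=I$. Its first and second derivatives are bounded by $\delta^{-C}$.

Put $\Xi=\partial L/\partial\bar z$, which is supported in $|z|\le R+2$. Since $F_1$ is analytic, $\Xi F_1=0$. For the first $N$ columns $\Xi_a$ of $\Xi$, Stokes' theorem gives
$$\frac1\pi\int\Xi_a\,dx\,dy=\frac1{2\pi i}\oint(z-A)^{-1}dz=I .$$

Let $Z$ be the set of points in this disc whose real and imaginary parts are odd multiples of $\tau=\delta^{C}$. For $C$ large enough, the Riemann sum over $Z$ differs from $I$ by at most $1/2$ in norm. Hence
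$$\|\tilde P^{1/2}\|\le C\max_{z\in Z}\|\Xi_a(z)\tilde P^{1/2}\|.$$

The rows of $\Xi(z)$ lie in the left kernel of $F_1(z)$, which has complex dimension $m$. For each $z\in Z$, choose a $\frac12$-net of its unit sphere with at most $25^m$ points. Pad these rows with $M_2$ zeros, so that they become unit vectors $w=(v,v')\in\mathcal K(z)$. Then
$$\|\tilde P\|\le\delta^{-C}\max_{(z,w)}v\tilde Pv^* . \tag{C.4}$$
The set $Z$ does not depend on $N$, and the test vectors are independent of $K_2$.

### C.4. The volume of the available estimators

Let $\mathcal S$ be the space of pairs $(g,c)\in H^2\times\mathcal C$ with $gF=c$, with squared norm $\|g\|^2+|c|^2$. Write $b_2$ for the last $M_2$ components of $g$. For $z\in Z\cap\mathbb C_+$, define a Hermitian matrix $\Gamma(z)$ by
$$\xi^*\Gamma(z)\xi=\sup\{|b_2(z)\xi|^2:\ (g,c)\text{ in the unit ball of }\mathcal S\}.$$

**Lemma 7.** *Almost surely, $\liminf_N(2N)^{-1}\log\det\Gamma(z)\ge-U_\nu(z)-\varepsilon(\alpha)-C\alpha$.*

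*Proof.* Let $F',F_1',\Theta'$ refer to the pair $(A',K')$. The matrix $F_1'$ is a restriction of $F_1$, so it also satisfies (C.3), and Lemma 5 applies. Put
$$T(\zeta)=\Theta'(\zeta)\begin{pmatrix}A_{12}\\-K''\end{pmatrix}(\zeta-A'')^{-1}.$$

Given $\varphi\in H^2$, set $(a',b)=\varphi\Theta'$ and $f=a'A_{12}-bK''$. Let $\check f$ be the inverse Laplace transform of $f$, and set $c''=-\int_0^\infty\check f(t)e^{-tA''}dt$. The spectrum of $A''$ lies in $\mathbb C_+$. Therefore $a''=(f+c'')(\zeta-A'')^{-1}$ belongs to $H^2$, while $c''(\zeta-A'')^{-1}$ is orthogonal to $H^2$. So $a''$ is the orthogonal projection of $\varphi T$ onto $H^2$.

The row $g=(a',a'',b)$ satisfies $gF=c$ with $c=(0,c'')\in\mathcal C$. Moreover
$$\|g\|^2\le\|\varphi\|^2+\|\varphi T\|^2_{L^2},\qquad |c|=|g(1)F(1)|\le C\|g\|.$$

By rational spectral factorization [14, ch. 13], $I+TT^*=\Delta\Delta^*$ on the axis, with $\Delta$ and $\Delta^{-1}$ bounded and analytic in $\mathbb C_+$. Choose $\varphi=\sqrt{2x}\,\varphi_0\Delta^{-1}/(\zeta+\bar z)$, where $\varphi_0$ is a constant unit row. Then $\|g\|\le1$, and so
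$$\Gamma(z)\ge C^{-1}(\Delta^{-1}\Theta_2')^*(\Delta^{-1}\Theta_2')(z).$$
The matrix $\Delta^{-1}$ is a contraction on the axis and hence at $z$. It follows that
$$\det\Gamma(z)\ge C^{-M}\,|\det\Delta(z)|^{-2}\det\Theta_2'^*\Theta_2'(z).$$

On the axis, $\Theta'^*\Theta'$ projects onto the orthogonal complement of the range of $F'$. The Schur complement formula therefore gives there
$$\det F^*F=\det F'^*F'\ |\det(\zeta-A'')|^2\,|\det\Delta|^2 .$$
The function $\log|\det\Delta|$ is the Poisson integral of its boundary values. Using Lemma 5(iii), we obtain
$$\log\det\Gamma(z)\ge\log\det F_1'^*F_1'(z)+2\mathcal H[\log|\det(\cdot-A'')|](z)-\mathcal H[\log\det F^*F](z)-CM .$$

Divide by $2N$ and consider the three terms on the right in turn.

- The first is $\delta^{-1}$-Lipschitz in $z$, and is everywhere at least $N^{-1}\log|\det(z-A')|$. Averaging over a circle of radius $t$ shows that its lower limit is at least $\int\log\max(|z-z'|,t)\,d\nu(z')-t/\delta$. Letting $t\to0$, this lower limit is at least $h_\nu(z)$.
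- The second tends to $\mathcal H[h-h_\nu](z)$, by (A.3).
- The subtracted term has upper limit at most $\mathcal H[h](z)+\varepsilon(\alpha)+C\alpha$. This follows from (A.4) and Fatou's lemma, since the integrand is at most $\log(C+|\omega|)$.

The identity $U_\nu=\mathcal H[h_\nu]-h_\nu$ completes the proof. ∎

### C.5. Estimating one test vector

Condition on $K_1$ and fix a pair $(z,w)$ from (C.4). Two cases follow directly from (A.2).

If $x<0$, use $g=e^{-\ell\zeta}w/(\zeta-z)$ in (C.2). If $v$ and $\bar v$ are linearly dependent, change the phase of $w$ so that $v$ is real, and use
$$g=\frac{e^{-\ell\zeta}}{\zeta+1}\Big[w+\frac{1+z}{z-\bar z}(\bar w-w)\Big].$$
In both cases $v\tilde Pv^*\le C\tau^{-2}$.

In the remaining case, let $E\subset\mathbb R^N$ be the plane spanned by $\mathrm{Re}\,v^T$ and $\mathrm{Im}\,v^T$. Let $p$ be the column in its complexification with $vp=1$ and $\bar vp=0$. Note that $|p|\ge1$.

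Let $\mathcal S_E\supset\mathcal S$ be the space of pairs $(g,c)\in H^2\times\mathcal C$ for which $gF-c$ vanishes on $E^\perp$. For such a pair,
$$gF=c+\psi_1v+\psi_2\bar v,\qquad \psi_1=(gF-c)p,\quad\psi_2=(gF-c)\bar p .$$
Define $\Gamma_E\ge\Gamma$ as in C.4, with $\mathcal S_E$ in place of $\mathcal S$. Both $\mathcal S_E$ and $\Gamma_E$ depend on $K_2$ only through its restriction to $E^\perp$.

*Finding a pair with $\psi_1(z)$ large.* Write $p/|p|=p_1e_1+p_2e_2$ in a real orthonormal basis of $E$, with $|p_1|\ge1/\sqrt2$. Condition on everything except $\xi=K_2e_1$, which is Gaussian with covariance $k^2I/N$. Consider the linear functional $(g,c)\mapsto\psi_1(z)/|p|$ on $\mathcal S_E$. It equals $p_1b_2(z)\xi$ plus a functional that does not depend on $\xi$.

Suppose that two values of $\xi$ both give this functional norm less than $t$. Their difference then lies in the ellipsoid $\{\xi^T(\mathrm{Re}\,\Gamma_E)\xi\le8t^2\}$. Concavity of $\log\det$ gives $\det\mathrm{Re}\,\Gamma_E\ge\det\Gamma_E$. Bounding the Gaussian density by its maximum, the probability that the norm is less than $t$ is therefore at most
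$$\big(Ct\sqrt{N/M_2}\big)^{M_2}(\det\Gamma_E)^{-1/2}.$$
Take $t=C^{-1}\sqrt{M_2/N}\,(\det\Gamma_E)^{1/(2M_2)}$, with $C$ so large that this probability is at most $50^{-M_2}$. If the determinant vanishes, the event is empty.

There are at most $|Z|\,25^{M_2}$ test vectors. By Borel–Cantelli, almost surely for large $N$, each of them in the present case admits a pair $(g,c)$ in the unit ball of $\mathcal S_E$ with
$$|\psi_1(z)|\ge C^{-1}|p|\sqrt\alpha\,(\det\Gamma(z))^{1/(2M_2)} . \tag{C.5}$$

*Building the estimator.* Put $\beta(\zeta)=(\zeta-\bar z)/(\zeta+R_1)$ and
$$g_1=\beta g-\frac{R_1+\bar z}{\zeta+R_1}\big(c(A+R_1)^{-1},\,0\big)-\frac{\psi_2}{\zeta+R_1}\,\bar w .$$
By (A.2), $g_1F=\beta\psi_1v+c\,\beta(A)$, and $c\,\beta(A)\in\mathcal C$. With $\kappa=e^{-\ell z}/(\beta(z)\psi_1(z))$, put
$$g_2=\kappa g_1+\frac{e^{-\ell\zeta}-\kappa\beta\psi_1}{\zeta-z}\,w .$$
The numerator vanishes at $z$, so $g_2\in H^2$. Also $g_2F=e^{-\ell\zeta}v+\kappa c\,\beta(A)$, so $g_2$ is admissible in (C.2).

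We have $\|\psi_i/(\zeta+R_1)\|\le C|p|$, $|\beta(z)|\ge\tau/C$ and $x\ge\tau$. Hence
$$\|g_2\|\le C\tau^{-2}\big(1+e^{-\ell x}|p|/|\psi_1(z)|\big).$$
Combining this with (C.4) and (C.5) gives
$$\|\tilde P\|\le\delta^{-C}\Big[1+\max_{z\in Z\cap\mathbb C_+}e^{-2\ell x}(\det\Gamma(z))^{-1/M_2}\Big].$$

Now apply Lemma 7. We have $N/M_2\to1/(\alpha-8u)\le1/\alpha+Cu/\alpha^2$ and $U_\nu\le U_\mu\le C$. The constraint $U_\nu\le s+\theta x$ then gives $\log\|\tilde P\|\le2s/\alpha+\mathcal E$ for large $N$. This proves Proposition 6. ∎

### C.6. Proof of Theorems 1(a) and 2

In (C.1), let $\alpha\to0$ with $u/\alpha$ fixed, and then let $u/\alpha\to0$. This shows that $u=u(\alpha)$ can be chosen with $\mathcal E=o(1/\alpha)$. If $\sigma_z(u)\ge u/C$, then $\varepsilon(u)=O(u\log(1/u))$, and $u=\alpha^2/20$ gives $\mathcal E=O(\log(1/\alpha))$.

For Theorem 1(a), apply Proposition 6 to a maximizer of (2.3) at a level $s'<s$. For small $\alpha$ it gives $\liminf_N\mathcal N_\ell(e^{2s/\alpha})\ge n(s',\theta)$. Then let $s'\uparrow s$. The matching upper bound is Theorem 1(b), which is uniform over $K$ with a given norm bound because the sequence $K$ there is arbitrary.

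For Theorem 2, apply Proposition 6 once with $\nu=\mu$ and $s=\Phi(\theta)$, and once with a maximizer at $s=0$. The lower bound in (2.5) was proved in B.1. ∎

## Appendix D. Scaling analysis

### D.1. Regularity of the Gaussian ensemble

For $\eta=1$ the matrix is symmetric, with bounded norm and a bounded limiting density. This gives regularity and $\sigma_z(u)\ge u/C$.

For $|\eta|<1$ we use the following published results. Almost surely the norm is bounded and the eigenvalues obey the elliptic law [15, 16]. The singular values of $z-A$ converge to those of the corresponding shifted elliptic element of free probability [16]. The Brown measure of that element is uniform on the same ellipse [17], which is condition (R3).

The elliptic element is the sum of a circular element of variance $t=j^2(1-|\eta|)$ and an element free from it. Each symmetrized singular value law is therefore a free convolution with a semicircle law of variance $t$ [18]. Such a convolution has density at most $1/(\pi\sqrt t)$ [19]. So again $\sigma_z(u)\ge u/C$.

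### D.2. Proof of Corollary 3

Let $|\eta|<1$. In $\mathbb C_+$ the measure $\mu$ has density $\rho=1/(\pi j^2(1-\eta^2))$ on a cap $0<x'<T(y')$. The vertical sections of the cap are centred intervals, and the Green function decreases with $|y-y'|$. Hence $U_\mu(x+iy)\le U_\mu(x)$. On the real axis, differentiation gives
$$U_\mu'(x)=\frac\rho2\int\log\frac{((x+T)^2+y'^2)((x-T)^2+y'^2)}{(x^2+y'^2)^2}\,dy'\le\rho\int\log\Big(1+\frac{T^2}{y'^2}\Big)dy',$$
because the numerator is at most $(x^2+T^2+y'^2)^2$. The right-hand side equals the integral in (3.1). By Fatou's lemma, $U_\mu(x)/x$ approaches this bound as $x\to0$. This proves (3.1).

For $\theta<\theta_c$ we have $\Phi(\theta)>0$, and $n(s,\theta)<1$ for $0<s<\Phi(\theta)$. For $\theta\ge\theta_c$ we have $\Phi(\theta)=0$. Part (a) now follows from Theorems 1 and 2.

For $\eta=1$, the density on $[0,d]$ is $\rho_0+O(x')$. Direct integration gives
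$$U_\mu(x)=2\rho_0\,x\log(1/x)+O(x)\qquad(0<x\le d).$$
Again $U_\mu(z)\le U_\mu(x)$, and $U_\mu(x)$ decreases for $x>d$. Maximizing over $x$ yields $\Phi(\theta)=\exp(-\theta/(2\rho_0)+O(1))$, uniformly in $\theta\ge0$. Since (2.5) is uniform in $\theta$, part (b) follows. ∎

### D.3. Proof of Proposition 4

The cap has depth $d$ and half-height $y_0$ of order $\sqrt d$. Put $x=d\xi$, $y=y_0\upsilon$ and $\epsilon=d/y_0\to0$. The boundary of the rescaled cap converges uniformly to $\xi=1-\upsilon^2$. For a measure $\nu=f\mu$ with $0\le f\le1$, and $f$ extended by zero off the cap,
$$\frac{U_\nu}{s_0}=\iint\frac1{2\pi\epsilon}\log\frac{(\xi+\xi')^2+(\upsilon-\upsilon')^2/\epsilon^2}{(\xi-\xi')^2+(\upsilon-\upsilon')^2/\epsilon^2}\ f(\xi',\upsilon')\,d\xi'd\upsilon' .$$
The kernel is positive and its integral over $\upsilon'$ is $2\min(\xi,\xi')$. It concentrates at $\upsilon'=\upsilon$, uniformly for $\xi,\xi'\in[0,1]$. The constraint in (2.3) reads $U_\nu/s_0\le\bar s+2\bar\theta\xi$. By the maximum principle it need only be checked for $\xi\le1$.

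Since the cap lies in the strip $0<\xi<1$, we have $U_\mu/s_0\le2\xi-\xi^2$ for $\xi\le1$. Equality holds in the limit at $\upsilon=0$. Maximizing $2\xi-\xi^2-2\bar\theta\xi$ gives the second limit in (3.2). The same bound settles the first limit for $\bar s\ge1$. So let $t=\sqrt{\bar s}<1$.

Take a weak-$*$ limit $f$ of admissible densities. The constraint at $\xi=t$ gives, for almost every $\upsilon$,
$$2\int\min(t,\xi')f\,d\xi'\le t^2+2\bar\theta t.$$
Adding $2\int_0^t(t-\xi')f\,d\xi'\le t^2$ shows that $\int f\,d\xi'\le t+\bar\theta$. The lost fraction of the cap is therefore at least
$$\frac34\int(1-\upsilon^2-t-\bar\theta)_+\,d\upsilon=(1-t-\bar\theta)_+^{3/2}.$$

Conversely, fix $0<t'<t$. Keep the part of the cap with $\xi<t'$, and the part within horizontal distance $\bar\theta$ of its curved boundary. The first part contributes at most $t'^2$ to $U_\nu/s_0$. The second contributes at most $2\bar\theta\xi+o(1)$, uniformly for $\xi\le1$. Together with all the stable mass, this measure is admissible for small $d$. Its lost fraction tends to $(1-t'-\bar\theta)_+^{3/2}$, and letting $t'\uparrow t$ completes the proof. ∎

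For $\eta=1$, the density on $[0,d]$ is $(1+O(d))\sqrt{d-x'}/(\pi j^{3/2})$, and $d\simeq4j\,\delta\gamma$. Rescaling $x$ and $x'$ by $d$ gives (3.3).
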